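# A sharp threshold between convergence and universality in slow-fast Hebbian learning

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a recurrent network of linear noisy neurons which receives a periodic input and learns through the symmetric Hebbian rule with decay. Temporal averaging reduces this model to a differential equation for the connectivity, known to converge when input and noise are weak. We identify an explicit critical strength of the connectivity, equal to one third of the leak in the absence of noise. At or below it, learning converges, whatever the input and the number of neurons. Arbitrarily close above it, learning is universal: every smooth flow on a closed manifold is reproduced, to any accuracy and up to a change of time unit, on an attracting manifold of connectivities. This manifold attracts all subcritical initial conditions, including the unconnected network. In particular, symmetric Hebbian learning can be robustly chaotic. The inputs we construct are spatially uncorrelated and can be arbitrarily slow. We transfer the result to the stochastic system and to sigmoidal neurons.

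## 1 Introduction

Theories of unsupervised learning usually identify what a network has learned with the limit of its connectivity. This presupposes that a limit exists. The assumption seems safest for the symmetric Hebbian rule, whose dynamics is traditionally described by an energy function.

Galtier and Wainrib [1] examined this rule when the input varies on the same time-scale as the activity. Their basic model is

$$
dv=\frac1{\epsilon_1}\Big((W-lI)v+u\big(t/\epsilon_2\big)\Big)dt+\frac{\sigma}{\sqrt{\epsilon_1}}\,dB(t),\qquad \frac{dW}{dt}=-\kappa W+vv^\top . \tag{1}
$$

Here $v\in\mathbb R^n$ is the activity, $W$ the connectivity, $u$ a periodic input and $B$ a Brownian motion. Letting $\epsilon_1,\epsilon_2\to0$ with fixed ratio $\mu=\epsilon_1/\epsilon_2$, they derived an averaged equation for $W$. They proved that it has a unique attracting equilibrium when input and noise are weak enough to keep $\|W\|$ below $l/3$, and they interpreted this equilibrium as the network's knowledge of its input.

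We ask how far this picture extends, and what replaces it when it fails. Set

$$
s=\frac{\sigma^2}{2\kappa l^2},\qquad p_c=\frac{2-\sqrt{1-3s}}{3}. \tag{2}
$$

For $0\le s<1/4$ we prove the following dichotomy for the averaged equation.

- If $\limsup\|W(t)\|\le p_c\,l$, then $W(t)$ converges. No assumption on the size of the input is needed (Theorem 3.1).
- For every $p>p_c$, any smooth flow on a closed manifold is approximated on an attracting manifold, for a suitable number of neurons and a suitable input. The trajectory issued from $W=0$ converges to this manifold and satisfies $\|W(t)\|<pl$ at all times (Theorem 3.2).

Earlier rigorous work on symmetric Hebbian networks mostly concerns convergence. Dong and Hopfield [2] found an energy for a constant input. Galtier, Faugeras and Bressloff [3] extended it to inputs much slower than the activity, thereby excluding oscillations and chaos in that limit. The constant $1/3$ already appears there, in a sufficient condition for the stability of an equilibrium. Contraction theory provides other sufficient conditions [4, 5]. Chaotic weights have been found, by mean-field methods or numerically, in the presence of random asymmetric couplings [6] or of plasticity of both signs [7]. The cycles learned under periodic forcing in [8] are cycles of the activity. System (1) has linear neurons, symmetric couplings and plasticity of a single sign. We know of no earlier example of a non-stationary attractor for its averaged dynamics.

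Proving universality by realizing vector fields on invariant manifolds is the method of Smale [9], Poláčik [10] and Vakulenko [11]. Our Lemma B.1 belongs to this tradition and uses ideas from neural approximation theory [12, 13]. The rescaling near a fold is modeled on the scalar case [14]. The specific difficulties here are that the rule is fixed, that only the second-order statistics of the input can be chosen, and that the attractor must be reached from $W=0$ while barely exceeding the threshold.

Section 2 presents the averaged system and the notion of realization. Section 3 contains the two main theorems and their consequences, which are discussed in Section 4. Most proofs are in the Appendices.

## 2 Averaged learning dynamics: setting and tools

### 2.1 The averaged system

Replace $W$ by $W/l$, $v$ by $v/\sqrt{\kappa l}$, $t$ by $\kappa t$, and $u$ by $u(\mu\,\cdot/l)/\sqrt{\kappa l^3}$. With $\epsilon=\kappa\epsilon_1/l$, system (1) becomes

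$$
dv=\frac1\epsilon\big((W-I)v+u(t/\epsilon)\big)dt+\sqrt{2s/\epsilon}\;dB(t),\qquad \dot W=-W+vv^\top. \tag{3}
$$

We use these units from now on. Inputs are continuous and periodic, and $\langle\cdot\rangle$ is the average over a period. The antisymmetric part of $W$ decays like $e^{-t}$, so we work in the space $\mathrm{Sym}_n$ of real symmetric matrices. We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, $\mathrm{sym}(X)=X+X^\top$ and $[X,Y]=XY-YX$. We also set

$$
E_p=\{W:0\le W\le pI\},\qquad O_p=\{W:\|W\|<p\}.
$$

For $A=I-W>0$, the averaged system of [1] is

$$
\dot W=\bar G_u(W):=-W+sA^{-1}+\mathbf C(W),\qquad \mathbf C(W)=\langle\bar v\bar v^\top\rangle, \tag{4}
$$

where $\bar v(t)=\int_0^\infty e^{-rA}u(t-r)\,dr$ is the periodic solution of $\dot{\bar v}=-A\bar v+u$. If $u(t)=\sqrt2\,\mathrm{Re}\sum_jc_je^{i\nu_jt}$ with $c_j\in\mathbb C^n$ and distinct $\nu_j>0$, then

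$$
\langle uu^\top\rangle=\sum_j\mathrm{Re}\,(c_jc_j^*),\qquad \mathbf C(W)=\sum_j\mathrm{Re}\big[(A+i\nu_j)^{-1}c_jc_j^*(A-i\nu_j)^{-1}\big]. \tag{5}
$$

Since $\bar G_u\ge(2\sqrt s-1)I$, noise alone destabilizes the activity in finite time when $s>1/4$. We assume throughout that $0\le s<1/4$, so that $1/3\le p_c<1/2$.

### 2.2 The role of the time-scale ratio

In the extreme regimes $\mu=0$ and $\mu=\infty$ of [1], the correlation term is $A^{-1}UA^{-1}$, with $U=\langle uu^\top\rangle$ and $U=\langle u\rangle\langle u\rangle^\top$ respectively. The averaged system is then the gradient descent of the analytic function

$$
\tfrac12\operatorname{tr}W^2+s\log\det A-\operatorname{tr}(UA^{-1}).
$$

By Łojasiewicz's theorem [15], every trajectory that stays in a compact subset of $\{A>0\}$ converges. When the time-scales match, two neurons are enough for this to fail.

*Example 2.1* Take $n=2$, $s=0$ and $u(t)=\sqrt{2P}(\cos\omega t,\sin\omega t)$. Rotating the plane only shifts $u$ in time, so (4) is equivariant under rotations. Let $w_1>w_2$ be the eigenvalues of $W$, let $a_i=1-w_i$, and let $\varphi$ be the angle of the first eigenvector. Formula (5) gives

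$$
\dot w_i=-w_i+\frac{P}{a_i^2+\omega^2},\qquad \dot\varphi=\frac{P\omega}{(a_1^2+\omega^2)(a_2^2+\omega^2)} .
$$

For $\omega^2=11/36$ and $P=5/18$, the first equation reads

$$
(a_i^2+\omega^2)\,\dot w_i=(\tfrac12-w_i)(\tfrac23-w_i)(\tfrac56-w_i).
$$

The matrices with spectrum $\{5/6,1/2\}$ therefore form a stable limit cycle. On it, $W_{12}=\frac16\sin2\varphi$ and $\dot\varphi=\sqrt{11}/4$.

### 2.3 Realization of a vector field

A *target* consists of a smooth compact manifold $\mathcal M$ without boundary, a smooth vector field $f$ on it, an integer $k\ge1$ and an accuracy $\vartheta>0$.

**Definition 2.1** Let $F$ be a $C^{k+1}$ vector field with flow $\Phi_t$ on an open subset $O$ of a Euclidean space, and let $\mathcal K\subset O$ be compact. We say that $F$ *realizes the target from $\mathcal K$* in $O$ if there is a $C^{k+1}$ embedding $\phi:\mathcal M\to O$ with the following properties.

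1. The manifold $\mathcal N=\phi(\mathcal M)$ is invariant, and $\|\phi^*F-f\|_{C^k}<\vartheta$.
2. There are constants $C$, $\beta\ge0$ and $\alpha>(k+1)\beta$ such that $D\Phi_t$ has norm at most $Ce^{\beta|t|}$ on $T\mathcal N$ for all real $t$, and induces on the normal bundle a map of norm at most $Ce^{-\alpha t}$ for $t\ge0$.
3. Every trajectory issued from $\mathcal K$ stays in $O$ and converges to $\mathcal N$.

This notion is invariant under smooth changes of coordinates. It survives perturbation and the addition of fast stable variables.

**Lemma 2.1** *If $F$ realizes the target from $\mathcal K$, there is a compact set $\mathcal K'\subset O$ such that every field close enough to $F$ in $C^{k+1}(\mathcal K')$ also realizes it from $\mathcal K$, with trajectories from $\mathcal K$ staying in $\mathcal K'$.*

**Lemma 2.2** *Consider, on a product $O\times O'$ of open sets with $0\in O'$, the system*

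$$
\dot x=F(x,z,1/\lambda),\qquad \dot z=\lambda^2G(x,z,1/\lambda), \tag{6}
$$

*where $F$ and $G$ are smooth, $G(x,0,0)=0$, and $D_zG(x,0,0)$ is diagonal with negative entries. Let $\mathcal K\subset O\times O'$ be compact. Assume that*

1. *for every $(x,z)\in\mathcal K$, the solution of $\dot z=G(x,z,0)$ issued from $z$, with $x$ frozen, tends to $0$;*
2. *the reduced field $F(\cdot,0,0)$ realizes the target from the projection of $\mathcal K$ on $O$.*

*Then (6) realizes the target from $\mathcal K$ for all large $\lambda$.*

*Proof of Lemmas 2.1 and 2.2* See Appendix A. □

## 3 Convergence and universality

Together with $p_c$, we introduce the critical input power

$$
P_c=(1-p_c)^2(1-2p_c).
$$

The function $h_0(w)=w(1-w)^2-s(1-w)$ attains its maximum on $[0,1]$ only at $p_c$. This maximum is non-degenerate and equals $P_c$. Without noise, $p_c=1/3$ and $P_c=4/27$.

### 3.1 Below the threshold

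**Theorem 3.1** *For every $n$ and every input $u$, the following hold.*

1. *The set $E_{p_c}$ contains at most one non-empty compact invariant set of (4), and such a set is a single equilibrium.*
2. *Every solution on $[0,\infty)$ with $\limsup\|W(t)\|\le p_c$ converges to this equilibrium.*
3. *If $\|\langle uu^\top\rangle\|\le P_c$, then $E_{p_c}$ is forward invariant. The equilibrium then exists and attracts all of $E_{p_c}$.*

*Proof* See Appendix B.1. □

Assumption 3.1 of [1] is equivalent to $\sup|u|^2<P_c$, which implies the hypothesis of the third statement. The first two statements require no bound on the input. Their proof uses a cubic Lyapunov function centered at a point which need not be an equilibrium.

### 3.2 Above the threshold

Our main result says that both constants in Theorem 3.1 are optimal, and that just beyond them the dynamics is arbitrary.

**Theorem 3.2** *Let $p\in(p_c,1)$, $P>P_c$ and $\Omega>0$. There is $P_0\in(P_c,P)$ such that, for every target, one can find a number $n$ of neurons, a constant $c>0$ and a periodic input $u$ with the following properties.*

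1. *The input is a sum of $4n$ sinusoids with frequencies in $(0,\Omega)$, and $\langle uu^\top\rangle=P_0I$.*
2. *The field $c^{-1}\bar G_u$ realizes the target from $E_{p_c}$ in $O_p$.*

*The second property persists under uniformly small perturbations of $u$ with the same period.*

The proof goes through matrix vector fields of the form

$$
\mathcal R(H)=H^2+M+\mathrm{sym}\big(Q_1H+Q_2[H,\Xi]\big),\qquad H\in\mathrm{Sym}_n, \tag{7}
$$

where $M,\Xi\in\mathrm{Sym}_n$ and $Q_1,Q_2$ are arbitrary real matrices. For $Q_2=0$ this is the classical matrix Riccati equation, which reduces to a linear system. The commutator term makes the family universal, even for trajectories arriving from infinity in the direction $-I$.

**Proposition 3.3** *For every target there exist $n$, a field $\mathcal R$ of the form (7), linear coordinates $(\rho,z)$ on $\mathrm{Sym}_n$ in which $\rho$ is scalar and $-I=(1,0)$, and constants $\theta>0$, $\rho_0\ge1$, such that:*

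1. *$\mathcal R$ realizes the target from $\Sigma=\{\rho=\rho_0,\ |z|\le\theta\rho_0\}$;*
2. *in the truncated cone $\Gamma=\{\rho\ge\rho_0,\ |z|\le\theta\rho\}$, its trajectories satisfy*

$$
\dot\rho\le-\tfrac12\rho^2,\qquad\text{and}\qquad \frac d{dt}\big(|z|-\theta\rho\big)\le-\tfrac12\theta\rho^2\quad\text{where }|z|=\theta\rho. \tag{8}
$$

*Proof* See Appendix B.2. □

Next, every field (7) appears under magnification in the Hebbian dynamics near the threshold. Given $\omega>0$ and Hermitian matrices $S=(S_1,\dots,S_4)$, define

$$
G_S(W)=-W+sA^{-1}+\sum_{j=1}^4\mathrm{Re}\big[(A+ij\omega)^{-1}S_j(A-ij\omega)^{-1}\big].
$$

**Proposition 3.4** *Let $p,P,\Omega$ be as in Theorem 3.2. There exist $\omega\in(0,\Omega/4)$, $P_0\in(P_c,P)$, $w_0\in(p_c,p)$ and $q>0$ such that the following hold for every $n$.*

1. *If $S_j^0=P_0I/4$ for all $j$, then $G_{S^0}(W)=g(W)$ for a scalar function $g$ which is positive on $[0,w_0)$ and satisfies $g(w_0+x)=qx^2+O(x^3)$.*
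2. *For every $\mathcal R$ of the form (7), there are families $S^\eta\to S^0$ and $W_\eta\to w_0I$ as $\eta\to0^+$, with $\sum_j\mathrm{Re}\,S_j^\eta=P_0I$, such that for $\delta=\eta^3$ the error*

$$
e_\eta(H)=\frac{G_{S^\eta}(W_\eta+\delta H)}{q\delta^2}-\mathcal R(H)
$$

*tends to $0$ with all its derivatives on compact sets. Moreover, for some $C$ independent of $\eta$,*

$$
\|e_\eta(H)\|\le C\big(\eta+\delta\|H\|\big)\big(1+\|H\|^2\big)\qquad\text{whenever }\delta\|H\|\le1/C. \tag{9}
$$

*Proof* See Appendix B.3. □

*Proof of Theorem 3.2* Take $\mathcal R$ from Proposition 3.3 and apply Proposition 3.4. In the variable $H=(W-W_\eta)/\delta$, the field $(q\delta)^{-1}G_{S^\eta}$ is $\mathcal R+e_\eta$.

1. *The attractor.* By Lemma 2.1, for small $\eta$ this field realizes the target from $\Sigma$, with trajectories in a bounded set independent of $\eta$. The corresponding connectivities lie in $O_p$.

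2. *The cone.* On $\Gamma\cap\{\rho\le\rho_1/\delta\}$, estimate (9) gives $\|e_\eta\|\le C'(\eta+\rho_1)\rho^2$. Fix $\rho_1>0$ so small that, for all small $\eta$, this set corresponds to connectivities in $O_p$ and $\mathcal R+e_\eta$ satisfies (8) on it with $\frac14$ in place of $\frac12$. A trajectory starting in this set stays in it until it reaches $\Sigma$, which happens in finite time.

3. *Entering the cone.* Under $G_{S^0}$ the eigenvectors of $W$ are fixed and its eigenvalues solve $\dot w=g(w)$. If $w(0)\in[0,p_c]$, then $w$ increases to $w_0$ and $\frac d{dt}(w_0-w)^{-1}\to q$. Comparison with the solutions issued from $0$ and $p_c$ shows that
$$qt\,\big(W(t)-w_0I\big)\to-I\quad\text{uniformly for }W(0)\in E_{p_c}.$$
So there is a time $T$ at which all the matrices $W(T)-w_0I$ lie in a compact subset of the open cone $\{|z|<\theta\rho,\ \rho<\rho_1\}$. For small $\eta$, continuous dependence gives the same conclusion for $W(T)-W_\eta$ under $G_{S^\eta}$, with $\rho\ge\rho_0\delta$ and with $W(t)\in O_p$ on $[0,T]$. Thus $H(T)$ belongs to the set of step 2. Hence, with $c=q\delta$, the field $c^{-1}G_{S^\eta}$ realizes the target from $E_{p_c}$ in $O_p$.

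4. *The input.* Fix such an $\eta$ for which the $S_j^\eta$ are positive definite, and write $S_j^\eta=\sum_{m=1}^nc_{jm}c_{jm}^*$. Choose distinct rational numbers $\nu_{jm}\in(0,\Omega)$ close to $j\omega$, and set
$$u(t)=\sqrt2\,\mathrm{Re}\sum_{j,m}c_{jm}e^{i\nu_{jm}t}.$$
This input is periodic. By (5), $\langle uu^\top\rangle=P_0I$, and $\bar G_u\to G_{S^\eta}$ in $C^{k+1}$ on compact sets as $\nu_{jm}\to j\omega$. Lemma 2.1 gives the second property. It also gives persistence, because the integral formula for $\bar v$ shows that $\bar G_u$ depends continuously on $u$ in the same topology. □

### 3.3 Chaotic learning

**Corollary 3.5** *For every $p\in(p_c,1)$ there are $n$ and a non-empty open set of inputs of a given period with the following property. All trajectories from $E_{p_c}$, including the one from $W=0$, stay in $O_p$ and converge to a three-dimensional manifold on which (4) is a transitive Anosov flow. Each of them satisfies*

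$$
\liminf_{t\to\infty}\|\dot W(t)\|>0,\qquad \liminf_{t\to\infty}\frac1t\log\|D\Phi_t(W(0))\|>0 .
$$

*No function on $O_p$ decreases strictly along all non-constant trajectories.*

*Proof* Let $f$ generate the geodesic flow of a closed hyperbolic surface, and take $k=1$. Every $C^1$-close field is Anosov and orbit equivalent to $f$ [16]. For small $\vartheta$, the flow on $\mathcal N$ is therefore transitive, has periodic orbits and has no equilibrium. This gives the first inequality and the last assertion. By normal contraction, $\mathcal N$ is a hyperbolic set of (4). Its expanding cone field extends to a neighborhood, in which each trajectory eventually remains. This gives the second inequality. □

Similarly, a target on the circle with $N$ hyperbolic sinks yields at least $N$ stable equilibria in $O_p$.

### 3.4 The stochastic system and non-linear activity

The inputs of Theorem 3.2 violate the smallness assumption under which [1] justifies averaging for (1). We therefore check directly that the solution $W^\epsilon$ of (3) follows the attractor. It does so for longer than any power of $1/\epsilon$.

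**Proposition 3.6** *Let $u$ and $\mathcal N$ be given by Theorem 3.2, and let $\Phi_t$ be the flow of (4). Fix initial conditions with $W(0)\in E_{p_c}$. For all $d,T,N>0$ there is $T_0$ such that, with probability tending to $1$ as $\epsilon\to0$,*

$$
\sup_{T_0\le t\le\epsilon^{-N}}\operatorname{dist}\big(W^\epsilon(t),\mathcal N\big)<d,\qquad \sup_{0\le t\le\epsilon^{-N}}\ \sup_{0\le r\le T}\big\|W^\epsilon(t+r)-\Phi_r(W^\epsilon(t))\big\|<d .
$$

*Proof* See Appendix B.4. □

Universality also holds for saturating neurons. Let $\mathcal S:\mathbb R\to\mathbb R$ be smooth with bounded derivatives, $\mathcal S(0)=0$, $\mathcal S'(0)=1$ and $|\mathcal S'|\le1$; an example is $\tanh$. Applying $\mathcal S$ componentwise, consider the Hopfield network

$$
dv=\frac1\epsilon\big(-v+W\mathcal S(v)+\sqrt\kappa\,u(t/\epsilon)\big)dt+\sqrt{2s\kappa/\epsilon}\;dB(t),\qquad \dot W=-\kappa W+\mathcal S(v)\mathcal S(v)^\top. \tag{10}
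$$

For frozen $W\in O_p$ the activity equation is a pathwise contraction. It thus has a unique periodic regime, which defines an averaged field $\bar G^\kappa$.

**Corollary 3.7** *Let $u$ and $c$ be given by Theorem 3.2. For all small $\kappa>0$, the field $(c\kappa)^{-1}\bar G^\kappa$ realizes the target from $E_{p_c}$ in $O_p$.*

*Proof* See Appendix B.5. □

## 4 Discussion

Up to the strength $p_c\,l$, the outcome of Hebbian learning is one matrix determined by the input. In any larger range, the input can impose any structurally stable dynamics on the connectivity.

- The constant $1/3$ arose in [1, 3] from sufficient conditions. It turns out to be an exact boundary. Noise moves this boundary towards $1/2$, while lowering the critical input power.
- Symmetric weights and a symmetric rule do not imply that learning optimizes anything. An energy exists when the input is infinitely slow or infinitely fast, but Theorem 3.2 applies within every band of low frequencies, however narrow.
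- The inputs of Theorem 3.2 have covariance $P_0I$, with $P_0$ independent of the target. For a given number of neurons, the dynamics is thus selected entirely by lagged correlations.
- Synapses can keep changing in a fixed periodic environment, without noise and after all oscillations of the input have been averaged out.

Theorem 3.2 is an existence result. We give no estimate on the number of neurons or on the period. The attractors we build near the threshold are small and slow, unlike the cycle of Example 2.1, and we do not claim that they are typical. The exact thresholds for sigmoidal neurons, and for the trace and spike-timing rules of [1], remain to be determined.

## Appendix A: Invariant manifolds

We use two classical results.

**Theorem A.1** ([17, 18]) *Let $\mathcal N=\phi(\mathcal M)$ be invariant for a $C^{k+1}$ field $F$ and satisfy condition 2 of Definition 2.1. Then $\mathcal N$ is asymptotically stable. Every compact neighborhood $U'$ of $\mathcal N$ contains a neighborhood $U$ with the following property. Each field $\tilde F$ close enough to $F$ in $C^{k+1}(U')$ has an invariant manifold $\tilde\phi(\mathcal M)$ satisfying condition 2, and its trajectories from $U$ stay in $U'$ and converge to this manifold. Moreover, $\tilde\phi\to\phi$ in $C^{k+1}$ as $\tilde F\to F$.*

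**Theorem A.2** ([19]) *For system (6), let $U\subset O$ be a compact domain with smooth boundary. For large $\lambda$ there is a map $\zeta_\lambda$, defined on a fixed neighborhood of $U$, whose graph $z=\zeta_\lambda(x)$ is locally invariant. It satisfies $\zeta_\lambda\to0$ in $C^{k+2}$.*

*Proof of Lemma 2.1* An asymptotically stable compact set attracts compact subsets of its basin uniformly. So $\Phi_T(\mathcal K)$ lies in the interior of the set $U$ of Theorem A.1 for some $T$. Let $\mathcal K'$ be a compact neighborhood of $U'\cup\Phi_{[0,T]}(\mathcal K)$ in $O$. The lemma follows from continuous dependence on $[0,T]$ and Theorem A.1. □

*Proof of Lemma 2.2* The basin of $\mathcal N$ for the reduced field carries a smooth proper strict Lyapunov function [20]. Let $U$ be a sublevel set containing $\mathcal N$ and the projection of $\mathcal K$ in its interior. The reduced field points strictly inward on $\partial U$.

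Choose $b>0$ so small that, on $V=U\times\{|z|\le b\}$, the symmetric part of $D_zG(x,z,0)$ is negative definite and $F(x,z,0)$ points strictly inward for $x\in\partial U$. Then $V$ is forward invariant for large $\lambda$. By assumption 1, compactness, and continuous dependence in the fast time $\lambda^2t$, all trajectories from $\mathcal K$ enter $V$.

Set $w=z-\zeta_\lambda(x)$. Invariance of the graph gives, omitting the last argument,

$$
\dot w=\lambda^2\big[G(x,z)-G(x,\zeta_\lambda)\big]-D\zeta_\lambda\big[F(x,z)-F(x,\zeta_\lambda)\big].
$$

Hence $w\cdot\dot w\le-c_0\lambda^2|w|^2$ in $V$ for large $\lambda$, with $c_0>0$ fixed. The limit set of any trajectory in $V$ therefore lies in the graph. It projects to a compact invariant subset of $U$ for the field $F_\lambda(x)=F(x,\zeta_\lambda(x),1/\lambda)$. By Lemma 2.1, $F_\lambda$ realizes the target from $U$. Its manifold $\mathcal N_\lambda$ attracts $U$ uniformly, so it contains every such invariant subset. The lift of $\mathcal N_\lambda$ to the graph thus satisfies conditions 1 and 3.

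In the coordinates $(x,w)$, the linearized flow normal to this lift is block triangular. Its diagonal blocks contract at the rates $\alpha$ and $c_0\lambda^2$, where $\alpha,\beta$ are the exponents of $F_\lambda$. We may take $\beta\le\sup_U\|DF_\lambda\|$, which is bounded in $\lambda$. Both rates then exceed $(k+1)\beta$ for large $\lambda$, which gives condition 2. □

## Appendix B: Proofs of Section 3

### B.1 Convergence below the threshold

In this part, $p=p_c$ and $a=1-p$. Then $3a^2-2a+s=0$, $p<a$, and $\gamma:=1-s/a^2>0$.

1. *A two-point inequality.* Let $W,W_*\in E_p$ have periodic responses $\bar v,\bar v_*$ and correlations $\mathbf C,\mathbf C_*$. Put $A_*=I-W_*$, $\Delta=W-W_*$, $y=\bar v-\bar v_*$ and $m=(\bar v+\bar v_*)/2$. Then
$$\dot y=-\tfrac12(A+A_*)y+\Delta m .$$
Multiplying by $y$ and averaging gives $a\langle|y|^2\rangle\le\langle y\cdot\Delta m\rangle$. The Cauchy–Schwarz inequality then yields $\langle y\cdot\Delta m\rangle\le a^{-1}\langle|\Delta m|^2\rangle$. Now $\operatorname{tr}(\Delta(\mathbf C-\mathbf C_*))=2\langle y\cdot\Delta m\rangle$ and $2|\Delta m|^2\le|\Delta\bar v|^2+|\Delta\bar v_*|^2$. Therefore
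$$
\operatorname{tr}\big(\Delta(\mathbf C-\mathbf C_*)\big)\le\frac1a\operatorname{tr}\big(\Delta^2(\mathbf C+\mathbf C_*)\big). \tag{11}
$$

2. *A reference point.* We use the fixed-point device of variational inequalities [21]. Let $\Pi$ replace each eigenvalue $w$ of a symmetric matrix by $\min(w,p)$. Since $W+\bar G_u(W)\ge0$, the continuous map $W\mapsto\Pi(W+\bar G_u(W))$ sends $E_p$ into itself. By Brouwer's theorem it has a fixed point, which we take as $W_*$. The matrix $G_*=\bar G_u(W_*)$ satisfies
$$G_*\ge0,\qquad (pI-W_*)G_*=0 .$$
For $W\in E_p$, write $D=pI-W$ and $D_*=pI-W_*$, so that $\Delta=D_*-D$. Since $\Delta G_*=-DG_*$ and $0\le D\le aI$,
$$
\operatorname{tr}(\Delta G_*)+\frac1a\operatorname{tr}(\Delta^2G_*)=\operatorname{tr}\Big(\big(a^{-1}D^2-D\big)G_*\Big)\le0. \tag{12}
$$

3. *A Lyapunov function.* Define
$$V(W)=\frac12\operatorname{tr}\Delta^2-\frac1{3a}\operatorname{tr}\Delta^3 .$$
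On $E_p$ we have $\|\Delta\|\le a$, so $V\ge\frac16\operatorname{tr}\Delta^2$. With $G=\bar G_u(W)$, its derivative along (4) is $\dot V=\operatorname{tr}(\Delta G)-a^{-1}\operatorname{tr}(\Delta^2G)$.

   Since $A^{-1}-A_*^{-1}=A^{-1}\Delta A_*^{-1}$, inequality (11) gives
$$
\operatorname{tr}\big(\Delta(G-G_*)\big)\le\Big(\frac s{a^2}-1\Big)\operatorname{tr}\Delta^2+\frac1a\operatorname{tr}\big(\Delta^2(\mathbf C+\mathbf C_*)\big).
$$
The function $w-s/(1-w)$ has derivative at least $\gamma$ on $[0,p]$. Hence
$$\mathbf C=G+W-sA^{-1}\le G+(p-s/a)I-\gamma D,$$
and likewise at $W_*$. After substitution, the coefficient of $\operatorname{tr}\Delta^2$ is $(2a-3a^2-s)/a^2=0$. Using (12), we obtain on $E_p$
$$
\dot V\le-\frac\gamma a\operatorname{tr}\big(\Delta^2(D+D_*)\big)\le-\frac\gamma a\operatorname{tr}|\Delta|^3. \tag{13}
$$
The last step uses $D+D_*\ge\pm\Delta$ in an eigenbasis of $\Delta$.

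4. *Conclusion.* On a non-empty compact invariant subset of $E_p$, the function $V$ attains its maximum at a point where $\dot V=0$. By (13) this point is $W_*$. So $V=0$ on the subset, which must be $\{W_*\}$. This proves statement 1.

   Any solution satisfies $W(t)\ge e^{-t}W(0)$. Under the hypothesis of statement 2, its limit set is thus a non-empty compact invariant subset of $E_p$, and statement 1 applies.

   For statement 3, let $W\in E_p$ and let $e$ be a unit vector. If $We=0$, then $e\cdot Ge\ge0$. If $We=pe$, then $x=e\cdot\bar v$ solves $\dot x=-ax+e\cdot u$, so $\langle x^2\rangle\le P_c/a^2$. It follows that $e\cdot Ge\le(P_c-h_0(p))/a^2=0$. These are Nagumo's conditions for the forward invariance of the convex set $E_p$. □

### B.2 Universality of the matrix equation

Squares of vectors are taken componentwise, and $\mathbf 1=(1,\dots,1)$.

**Lemma B.1** *For every target, some field $F(x)=x^2+m'+L'x$ on a Euclidean space, with $m'$ a vector and $L'$ a matrix, realizes the target from $\{0\}$.*

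*Proof* Embed $\mathcal M$ in some $\mathbb R^d$ with $0\in\mathcal M$, and extend $f$ smoothly. Near $\mathcal M$, subtract $\gamma_0(x-\pi(x))$, where $\pi$ is the nearest-point projection. This preserves the flow on $\mathcal M$ and multiplies the normal linearized flow by $e^{-\gamma_0t}$. For large $\gamma_0$ we get a smooth field $F_0$ on $\mathbb R^d$ which realizes the target from $\{0\}$ in a ball $O\supset\mathcal M$.

Consider the functions $\sqrt{1+\ell\cdot x}$ with $|\ell\cdot x|\le\frac12$ on $\bar O$. Their closed span in $C^{k+1}(\bar O)$ contains their derivatives with respect to $\ell$ at $\ell=0$. These are non-zero multiples of all monomials, so the span is dense (this argument is from [13]). By Lemma 2.1, some field

$$
F_1(x)=x^2-\sum_jc_jb_j(x),\qquad b_j(x)=\sqrt{1+\ell_j\cdot x},\quad c_j\in\mathbb R^d,
$$

with finitely many terms realizes the target from $\{0\}$.

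The system

$$
\dot x=x^2+\lambda^{-2}\sum_jc_j\xi_j,\qquad \dot\xi_j=\xi_j^2-\lambda^4(1+\ell_j\cdot x)
$$

has the required form. For $x\in O$, the variables $z_j=\lambda^{-2}\xi_j+b_j(x)$ turn it into

$$
\dot x=F_1(x)+\sum_jc_jz_j,\qquad \dot z_j=\lambda^2z_j\big(z_j-2b_j(x)\big)+\nabla b_j\cdot\dot x .
$$

The origin corresponds to $x=0$, $z_j=1$, and the solution of $\dot z=z(z-2)$ issued from $1$ tends to $0$. Lemma 2.2 concludes the proof. □

One more variable moves the initial condition to infinity. For $y\in\mathbb R^n$, we use the coordinates $\rho=-y_n$ and $x=(y_i-y_n)_{i<n}$.

**Lemma B.2** *For every target there are a field $y^2+m+Ly$ on some $\mathbb R^n$, with $L\mathbf 1=0$, and a number $\rho_*$, such that the field realizes the target from every compact subset of $\{\rho\ge\rho_*,\ |x|\le\rho/8\}$.*

*Proof* Let $F$ be the field of Lemma B.1, acting on $\mathbb R^{n-1}$. Its basin contains a ball $\{|x|\le\nu\}$, and $|F(x)|\le2|x|^2+C_0$ for some $C_0$. With $\Lambda=\lambda^2$, consider

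$$
\dot\rho=\Lambda^2-\rho^2,\qquad \dot x=-2(\rho-\Lambda)x+F(x). \tag{14}
$$

In terms of $y$, this reads $\dot y_n=y_n^2-\Lambda^2$ and

$$
\dot y_i=y_i^2+m_i'-\Lambda^2+\big((L'+2\Lambda I)x\big)_i\qquad(i<n),
$$

which has the required form. In the variables $z=(\rho-\Lambda)/(2\Lambda)>-1$ and $\xi=x/(1+z)^2$, it becomes

$$
\dot\xi=(1+z)^{-2}F\big((1+z)^2\xi\big),\qquad \dot z=-2\lambda^2z(1+z).
$$

Apply Lemma 2.2 with $\mathcal K=\{|\xi|\le\nu,\ z=3/2\}$. For large $\Lambda$, it shows that (14) realizes the target from $\{\rho=4\Lambda,\ |x|\le\nu\}$. Fix such a $\Lambda$ with $C_0/\Lambda\le\nu/2$ and $C_0/(4\Lambda^2)<1/8$.

It remains to reach this set from the cone. Let $\psi=|x|/\rho$. While $\rho\ge4\Lambda$ and $\psi\le1/8$, the upper right derivative of $\psi$ satisfies

$$
\dot\psi\le-\tfrac32\rho\psi+2\rho\psi^2+\frac{C_0}\rho+\rho\psi\le-\frac\rho4\Big(\psi-\frac{C_0}{4\Lambda^2}\Big).
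$$

Hence $\psi\le1/8$ is preserved until the finite time at which $\rho=4\Lambda$. Since $\dot\rho\ge-\rho^2$, the integral of $\rho$ up to that time is at least $\log(\rho(0)/4\Lambda)$. At that time, therefore,

$$
|x|\le\frac{C_0}\Lambda+\frac\Lambda2\Big(\frac{4\Lambda}{\rho(0)}\Big)^{1/4}.
$$

This is at most $\nu$ when $\rho(0)\ge\rho_*$ with $\rho_*$ large. □

*Proof of Proposition 3.3* We place the field of Lemma B.2 on the diagonal of $H$. The coupling $L$ is transmitted by fast off-diagonal entries. In (7), take

$$
M=\operatorname{diag}(m),\qquad \Xi=\operatorname{diag}(1,\dots,n),\qquad Q_1=\lambda\Theta,\qquad Q_2=\lambda^2\Xi+\lambda\Psi,
$$

where $\Theta_{ij}=j-i$, $\Psi_{ij}=1-L_{ij}/2$, and $\lambda\ge1$ is a new parameter. Write $H=\operatorname{diag}(y)+K/\lambda$, where $K$ is symmetric with zero diagonal. Define

$$
J_{ij}=K_{ij}-\frac{y_j-y_i}{j-i}\quad(i\ne j),\qquad \mathcal T(K)=\mathrm{sym}\big(\Theta K+\Psi[K,\Xi]\big).
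$$

Since $[K,\Xi]_{ij}=(j-i)K_{ij}$, we have

$$
\begin{aligned}
\mathrm{sym}(\Xi[K,\Xi])_{ij}&=-(j-i)^2K_{ij},\\
\mathrm{sym}(\Theta\operatorname{diag}y)_{ij}&=(j-i)(y_j-y_i),\\
\mathcal T(K)_{ii}&=\textstyle\sum_jL_{ij}(j-i)K_{ij}.
\end{aligned}
$$

Using $L\mathbf 1=0$, the equation $\dot H=\mathcal R(H)$ becomes

$$
\begin{aligned}
\dot y_i&=y_i^2+m_i+(Ly)_i+\sum_{j\ne i}L_{ij}(j-i)J_{ij}+\lambda^{-2}(K^2)_{ii},\\
\dot J_{ij}&=-\lambda^2(j-i)^2J_{ij}+\lambda\mathcal T(K)_{ij}+(y_i+y_j)K_{ij}+\lambda^{-1}(K^2)_{ij}-\frac{\dot y_j-\dot y_i}{j-i}.
\end{aligned} \tag{15}
$$

This system has the form (6). Its frozen fast equation is linear and stable, and its reduced field is that of Lemma B.2.

Take the coordinates $\rho=-y_n$ and $z=(x,J)$, with $J=(J_{ij})_{i<j}$. Then $-I=(1,0)$. Both $K$ and $Ly$ are linear functions of $z$ which do not depend on $\lambda$. Substituting $y_i=x_i-\rho$, with $x_n=0$, in (15) gives

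$$
\begin{aligned}
\dot\rho&=-\rho^2+O(1+|z|^2),\qquad \dot x=-2\rho x+O(1+|z|^2),\\
\dot J_{ij}&=-2\rho J_{ij}-\lambda^2(j-i)^2J_{ij}+O(\lambda|z|)+O(1+|z|^2),
\end{aligned}
$$

with constants independent of $\lambda$ and $\rho$. For any $C_1$ we have $-\lambda^2|J|^2+C_1\lambda|J||z|\le C_1^2|z|^2/4$. So there is $C\ge1$, *independent of $\lambda$*, such that

$$
|\dot\rho+\rho^2|\le C(1+|z|^2),\qquad \frac{d|z|}{dt}\le-2\rho|z|+C(1+|z|^2)\quad(z\ne0).
$$

Set $\theta=1/(8C)$ and $\rho_0=\max(\rho_*,1/\theta)$. On $\Gamma$ we have $C(1+|z|^2)\le\theta\rho^2/4$, and (8) follows for every $\lambda\ge1$.

Finally, in the coordinates $(y,J)$ the set $\Sigma$ does not depend on $\lambda$, and it projects into the cone of Lemma B.2. Lemma 2.2 gives statement 1 for large $\lambda$. □

### B.3 Unfolding the critical connectivity

1. *The isotropic input.* If $S_j^0=P_0I/4$, then $G_{S^0}(W)=g(W)$ with $g=\phi_\omega\cdot(P_0-h_\omega)$, where
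$$
\phi_\omega(w)=\frac14\sum_{j=1}^4\frac1{(1-w)^2+j^2\omega^2},\qquad h_\omega(w)=\frac{h_0(w)}{(1-w)^2\phi_\omega(w)} .
$$
As $\omega\to0$, $h_\omega\to h_0$ in $C^2([0,p])$. For small $\omega$, it is therefore strictly concave on a fixed neighborhood of $p_c$, and it attains its maximum on $[0,p]$ at a unique non-degenerate point $w_0$, with $w_0\to p_c$. The denominator $(1-w)^2\phi_\omega(w)$ is less than $1$ and has negative derivative. Hence $h_\omega(p_c)>P_c$ and $h_\omega'(p_c)>0$, so $w_0>p_c$. Fix $\omega$ small and set $P_0=h_\omega(w_0)\in(P_c,P)$. Statement 1 follows.

2. *The available coefficients.* We recenter at $w_0I$ the expansion of the correlation term given in [1, Property 3.3]. Put $a_0=1-w_0$, $r_j=(a_0+ij\omega)^{-1}$ and $D_j=S_j-S_j^0$. For $\|X\|<a_0$,
$$
G_S(w_0I+X)=g(w_0I+X)+\sum_{m,m'\ge0}X^mT_{mm'}X^{m'},\qquad T_{mm'}=\mathrm{Re}\sum_jr_j^{m+1}\bar r_j^{\,m'+1}D_j, \tag{16}
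$$
and $T_{m'm}=T_{mm'}^\top$. We claim that, under the constraint $\sum_j\mathrm{Re}\,D_j=0$, one can prescribe arbitrarily the symmetric matrix $T_{00}$ and the real matrices $T_{01}$, $T_{02}$.

   Write $|r_j|^2D_j=U_j+iV_j$, with $U_j$ symmetric and $V_j$ antisymmetric. Then
$$T_{0m}=\sum_j\big(\mathrm{Re}(r_j^m)\,U_j+\mathrm{Im}(r_j^m)\,V_j\big).$$
The numbers $x_j=\mathrm{Re}\,r_j=a_0|r_j|^2$ are positive and distinct, and
$$\mathrm{Re}(r_j^2)=2x_j^2-x_j/a_0,\qquad \mathrm{Im}(r_j^2)=2x_j\,\mathrm{Im}\,r_j,\qquad \mathrm{Im}\,r_j\ne0.$$
The constraint and the symmetric parts amount to prescribing $\sum_jx_j^mU_j$ for $m=-1,0,1,2$. The antisymmetric parts amount to prescribing $\sum_jx_j^m\,\mathrm{Im}(r_j)V_j$ for $m=0,1$. Both Vandermonde systems are solvable, which proves the claim.

   Fix a solution depending linearly on $(T_{00},T_{01},T_{02})$. All the other coefficients $T_{mm'}$ are then linear functions of this triple.

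3. *Choice of the coefficients.* Let $T_*$ be the value of $T_{11}$ at the triple $(0,0,qQ_2)$. Set $Z=\eta^2\Xi$, $W_\eta=w_0I+Z$, and
$$
T_{02}=q\eta Q_2,\qquad T_{01}=-q\eta^2\Xi+\eta^3\big(qQ_1-2qQ_2\Xi-\Xi T_*\big).
$$
By (16), $G_S(W_\eta)$ is an affine function of $T_{00}$. Its value at $0$ is $O(\eta^4)$, and its linear part is $\mathrm{Id}+O(\eta^4)$. So there is $T_{00}=O(\eta^4)$ such that
$$G_S(W_\eta)=q\delta^2M.$$
This defines $S^\eta=S^0+O(\eta)$, and gives $T_{11}=\eta T_*+O(\eta^2)$.

4. *The error.* Terms of degree at least three in (16) contribute $O(\eta^4)$ to the differential at $X=Z$. Therefore
$$
\begin{aligned}
DG_{S^\eta}(W_\eta)Y&=\mathrm{sym}\big((T_{01}+qZ+2T_{02}Z+ZT_{11})Y+T_{02}[Y,Z]\big)+O(\eta^4\|Y\|)\\
&=q\delta\,\mathrm{sym}\big(Q_1Y+Q_2[Y,\Xi]\big)+O(\eta\delta\|Y\|).
\end{aligned}
$$
The second differential at $W_\eta+Y$ differs from that of $Y\mapsto qY^2$ by $O(\eta+\|Y\|)$. Higher differentials are bounded near $w_0I$, uniformly in $\eta$. Consequently, as long as $\delta\|H\|$ is small,
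$$
e_\eta(0)=0,\qquad De_\eta(0)=O(\eta),\qquad D^2e_\eta(H)=O(\eta+\delta\|H\|),
$$
and $D^me_\eta=O(\delta^{m-2})$ for $m\ge3$. Taylor's formula gives the convergence of $e_\eta$ and estimate (9). □

### B.4 Averaging over long times

We use the standard corrector method [22]. Let $\mathcal Z$ be the union of $\mathcal N$ and the forward orbit of $W(0)$. It is a compact subset of $O_p$. Decreasing $d$ if necessary, choose a smooth function $\psi$ with compact support in $O_p$ which equals $1$ within distance $d$ of $\mathcal Z$.

Multiply the right-hand side of the equation for $W$ in (3) by $\psi(W)$. In this modified system $W$ stays in $O_p$, so $A\ge(1-p)I$. Itô's formula then bounds every moment of $v$, uniformly in $t$ and $\epsilon$.

With $z=v-\bar v(t)$, define

$$
\chi(v,t,W)=\int_0^t(\bar v\bar v^\top-\mathbf C)\,dr-\int_0^\infty\Big[e^{-rA}(zz^\top-sA^{-1})e^{-rA}+\mathrm{sym}\big(e^{-rA}z\,\bar v(t+r)^\top\big)\Big]dr .
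$$

This function is quadratic in $v$, periodic and $C^1$ in $t$, and smooth in $W$. It solves

$$
\big(\partial_t+(u(t)-Av)\cdot\nabla_v+s\Delta_v\big)\chi=vv^\top-W-\bar G_u(W).
$$

Let $Y(t)=\int_0^t\psi(W)\big(vv^\top-W-\bar G_u(W)\big)dr$. Itô's formula for $\epsilon\psi(W)\chi(v,t/\epsilon,W)$ gives

$$
dY=d(\epsilon\psi\chi)-\epsilon D_W(\psi\chi)\dot W\,dt-\sqrt{2s\epsilon}\,\psi\,\nabla_v\chi\,dB .
$$

For $|t-t'|\le2T$, the increment $Y(t)-Y(t')$ is thus $O(\sqrt\epsilon)$ in every $L^m$, uniformly in $t$. By definition it is also $O(|t-t'|)$, hence $O(\epsilon^{1/4}|t-t'|^{1/2})$. By Kolmogorov's criterion, the oscillation of $Y$ on an interval of length $2T$ is $O(\epsilon^{1/4})$ in $L^m$ for $m>2$.

Take $m>4N$, and use Markov's inequality and a union bound over $O(\epsilon^{-N})$ intervals. Gronwall's lemma then proves the second estimate of Proposition 3.6 for the modified system and the flow of $\psi\bar G_u$, for any $T$ and any tolerance.

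Choose $d'<d/4$ so that trajectories of (4) starting within $d'$ of $\mathcal N$ stay within $d/4$ of it. Enlarge $T$ so that $\Phi_T$ sends $W(0)$ and the $d'$-neighborhood of $\mathcal N$ into its $d'/2$-neighborhood. Apply the estimate just proved with tolerance $d'/2$. By induction, $W^\epsilon(jT)$ is within $d'$ of $\mathcal N$ for all $j\ge1$ in the time range. This gives the first estimate with $T_0=T$. It also shows that $W^\epsilon$ and the trajectories to which it is compared stay where $\psi=1$. On this event, the modification has no effect. □

### B.5 Sigmoidal neurons

Put $h=\sqrt\kappa$, $v=hV$ and $\mathcal S_h(x)=x\int_0^1\mathcal S'(rhx)\,dr$. The frozen fast equation of (10) is

$$
dV=\big(-V+W\mathcal S_h(V)+u(t)\big)dt+\sqrt{2s}\,dB(t).
$$

It makes sense for all $|h|\le1$. In its periodic regime,

$$
\kappa^{-1}\bar G^\kappa(W)=-W+\big\langle\mathbb E[\mathcal S_h(V)\mathcal S_h(V)^\top]\big\rangle. \tag{17}
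$$

At $h=0$ the right-hand side is $\bar G_u$. By Lemma 2.1, it suffices to prove that it is smooth in $(W,h)$.

Start $V$ from $0$ at time $-j\tau$, where $\tau$ is the period. Since $|\mathcal S_h'|\le1$, the drift is contracting at rate $1-p$. All moments of $V$ are therefore bounded uniformly in $j,t,W,h$. The noise is additive, so $V$ depends smoothly on $(W,h)$ along each path.

Each of its derivatives solves a linear equation with matrix $-I+W\operatorname{diag}(\mathcal S_h'(V))$, which contracts at the same rate. The forcing term is bounded by a polynomial in $V$ and in the derivatives of lower order. By induction, all derivatives have uniformly bounded moments.

It follows that the functions $\tau^{-1}\int_0^\tau\mathbb E[\mathcal S_h(V)\mathcal S_h(V)^\top]\,dt$ have derivatives of every order in $(W,h)$ bounded uniformly in $j$. By contraction, they converge pointwise as $j\to\infty$ to the last term of (17). By the Arzelà–Ascoli theorem, this term is smooth. □
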